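# Limits of adding semidefinite constraints to the Dickinson–Povh hierarchy for polynomial optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dickinson and Povh proposed strengthening their linear hierarchy with redundant semidefinite constraints whose order does not grow with the level $r$. We bound what any such strengthening can achieve. We allow any fixed system of constraints of bounded degree that has a semidefinite representation, with arbitrarily many blocks and auxiliary variables. Suppose that the feasible set has dimension $m\ge1$. If the blocks have order at most $m$, then the square of some affine function has error $\Omega(1/r)$. If $m\ge4$, then some quartic has error $\Omega(1/r^2)$, whatever the order of the blocks. On the simplex in $n\ge5$ variables, for objectives of any fixed degree $d\ge2$, we determine the best attainable worst-case error. It is $\Theta(1/r)$ with blocks of order less than $n$, and $\Theta(1/r^2)$ otherwise. In this setting the single block of order $n$ suggested by Dickinson and Povh is optimal in both order and rate.

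**Keywords** polynomial optimisation; approximation hierarchy; convergence rate; spectrahedral shadow; copositive cone

**Mathematics Subject Classification (2020)** 90C23; 90C22; 14P10

## 1 Introduction

The hierarchy of Dickinson and Povh [9] certifies that a form $f$ is nonnegative on a subset of the nonnegative orthant. At level $r$ it writes $(e^Tx)^rf$ as a sum of constraint polynomials multiplied by monomials. Its distinctive feature is that the constraints may be given by arbitrary closed convex cones, so the bounds can be improved by describing the same feasible set in a better way.

Three such improvements are suggested in [9, Subsections 5.2 and 7.3]. One can add a positive semidefinite (PSD) constraint of order $n$, the number of variables. One can use sums of squares of low degree. Most generally, one can add any valid cone of constraints that is the projection of a spectrahedron. In each case the PSD blocks keep a fixed order as $r$ grows, which is the main advantage claimed over the usual sum-of-squares hierarchies.

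This leaves a great deal of freedom. Any single hard objective becomes easy once it is added as a constraint, so a lower bound for one description says little about another. In this paper we prove lower bounds that apply to every description of this kind.

### 1.1 Contribution

All our lower bounds concern a description that is fixed, has bounded degree and has a semidefinite representation. Let $s$ be the order of its blocks and $m\ge1$ the dimension of the feasible set. The main results are Theorems 3.2 and 4.1, which give the following.

- If $s<\binom{m+k}{k}$, then there is an affine function $\ell$ for which the objective $\ell^{2k}$ has error at least $c/r^k$ at every level. In particular, blocks of order at most $m$ cannot beat the rate $1/r$, however many are used.
- If $m\ge4$, then for any $s$ some quartic has error at least $c/r^2$ at every level. For $m=3$ this bound holds for the worst case over quartics.
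- For the copositive cone of order $n\ge5$, the worst-case error is at least $c/r^2$ for any $s$.

The constants $c>0$ and the hard objectives depend on the description. In Section 5 we show that the exponents $1$ and $2$ and the threshold $s=n$ are sharp on the simplex.

The main idea is to magnify a certificate at a scale just below $r^{-1/2}$. At that scale the monomial multipliers become exponentials, and the polynomial growth of the objective forces these exponentials to be constant. The level of the hierarchy then plays no further role, and the fixed description must certify the magnified objective on its own. This turns the obstructions to exact semidefinite representations found by Scheiderer [23], Averkov [1], and Bodirsky, Kummer and Thom [4] into bounds on convergence rates.

### 1.2 Notation

Let $e$ be the all-ones vector, $e_i$ the unit vectors, and $\Delta=\{x\in\mathbb R^n_+\mid e^Tx=1\}$. For $\alpha\in\mathbb N^n$ we put $|\alpha|=e^T\alpha$, and we let $\mathbb N^n_N=\{\alpha\in\mathbb N^n\mid|\alpha|=N\}$. The cone of PSD matrices of order $s$ is $\mathcal S^s_+$.

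Polynomials in $x$ are regarded as functions on the hyperplane $e^Tx=1$. Forms of degree $d$ then correspond to polynomials of degree at most $d$. We put $\|f\|_\Delta=\max_\Delta|f|$, and we let $\Sigma_k$ be the cone of sums of squares of polynomials of degree at most $k$.

We use standard facts from semialgebraic geometry [3]. These are the Tarski–Seidenberg theorem, the existence of semialgebraic selections, and the analyticity of a semialgebraic function outside a semialgebraic set of smaller dimension.

### 1.3 The cones and their errors

A *description* is a convex cone $K$ of polynomials of bounded degree with $1\in K$. Its feasible set is
$$S=\{x\in\Delta\mid p(x)\ge0\text{ for all }p\in K\}.$$
We say that $K$ has *block order at most $s$* if
$$K=\Pi\big(L\cap(\mathcal S^s_+\times\dots\times\mathcal S^s_+)\big)$$
for a linear map $\Pi$, a linear subspace $L$ and finitely many factors. In this case $S$ is semialgebraic. Block orders $1$ and $2$ correspond to linear and second-order cone optimisation, and $\Sigma_k$ has block order at most $\binom{n-1+k}{k}$.

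The hierarchy, the error for one objective, and the worst-case error are
$$\mathcal C_r=\Big\{\sum_{|\beta|\le r}x^\beta p_\beta\ \Big|\ p_\beta\in K\Big\},\qquad \varepsilon_r(f)=\inf\{\varepsilon\ge0\mid f+\varepsilon\in\mathcal C_r\},$$
$$E_{r,d}=\sup\{\varepsilon_r(f)\mid \deg f\le d,\ f\ge0\text{ on }S,\ \|f\|_\Delta\le1\},$$
where $\inf\emptyset=\infty$. Both errors are nonincreasing in $r$. If $\min_Sf=0$, then $\varepsilon_r(f)$ is the gap between this minimum and the lower bound at level $r$.

**Remark 1.1.** Suppose that the cones $\mathcal Y_j$ of [9] impose no constraint for $j>D$, and put $K=\mathcal Y_0^*+\dots+\mathcal Y_D^*$. The cones $\mathcal G_r$ of [9] satisfy $\mathcal G_r\subseteq\mathcal C_{r+d}$. Conversely, homogenising shows that every form of degree $d$ in $\mathcal C_r$ lies in $\mathcal G_{r+D}$. The two hierarchies therefore have the same rates. Block order is preserved by sums and by duality of closed cones [14], so it may be checked on the $\mathcal Y_j$. The PSD constraint of [9, Subsection 5.2] adds $\Sigma_1$ to $K$.

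## 2 Local structure of a semidefinite description

In this section $K$ has block order at most $s$, and $m=\dim S\ge1$. The first lemma is the factorisation argument of [14, 23], with the order of the blocks recorded.

**Lemma 2.1.** *There are finitely many linear spaces $V_j$ of semialgebraic functions on $S$, each of dimension at most $s$, such that on $S$ every $p\in K$ is a sum of squares of elements of $\bigcup_jV_j$.*

*Proof.* A face of a product of PSD cones is isomorphic to a product of PSD cones of no larger order. After passing to a face, we may thus assume that $L$ contains a tuple of positive definite matrices.

For $x\in S$, the functional $X\mapsto\Pi(X)(x)$ is nonnegative on the PSD tuples in $L$. By conic duality there are square matrices $Z_i(x)$ with
$$\Pi(X)(x)=\sum_i\langle Z_i(x)Z_i(x)^T,X_i\rangle\qquad\text{for all }X\in L.$$
This condition is semialgebraic, so we may choose the $Z_i$ to be semialgebraic functions of $x$. The right-hand side is the sum of $z(x)^TX_iz(x)$ over all $i$ and all columns $z$ of $Z_i$. For each column, take the space spanned by its entries. ∎

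Choose $m$ of the coordinates of $x$, written $\bar x$, such that $\bar S=\{\bar x\mid x\in S\}$ has interior points. Let $\chi:\bar S\to S$ be a semialgebraic right inverse of the projection. We call $a\in\operatorname{int}\bar S$ *regular* if the following hold on some ball around $a$:

- the map $\chi$ and all functions $g\circ\chi$ with $g\in\bigcup_jV_j$ are analytic;
- each coordinate $\chi_i$ is either positive or identically zero.

All interior points outside a semialgebraic set of dimension less than $m$ are regular. Near a regular point we identify $g$ with $g\circ\chi$.

Let $a$ be regular. Consider the elements of $V_j$ whose derivatives of order less than $i$ vanish at $a$, and let $W_{j,i}$ be the space of their Taylor terms of degree $i$. Put $W_j=\bigoplus_iW_{j,i}$. This is the least space of de Boor and Ron [5].

By analyticity, the germs of $V_j$ at $a$ have a basis $\phi_l$ whose lowest nonzero Taylor terms $\psi_l$ form a basis of $W_j$. Hence $\dim W_j\le s$, and
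$$\tau^{-\deg\psi_l}\phi_l(a+\tau v)\to\psi_l(v)\quad\text{as }\tau\to0,\text{ locally uniformly in }v. \tag{1}$$

The next lemma rests on the fact that generic least spaces are closed under differentiation (compare [17]).

**Lemma 2.2.** *If $s<\binom{m+k}{k}$, then there is a regular point at which no $W_{j,k}$ contains all forms of degree $k$.*

*Proof.* For $i\le k$, consider the linear map that sends $\phi\in V_j$ to its derivatives of order less than $i$ at a point $b$. Rank is lower semicontinuous, so there is a regular point $a$ near which all these maps have constant rank.

Let $1\le i\le k$, and let $\psi\in W_{j,i}$ come from $\phi\in V_j$. By constancy of rank there is a smooth family $\phi_b\in V_j$ with $\phi_a=\phi$ and $(\partial^\alpha\phi_b)(b)=0$ for $|\alpha|<i$. Differentiating with respect to $b_l$ at $a$ gives an element $\dot\phi\in V_j$ with
$$\partial^\alpha\dot\phi(a)=-\partial^\alpha\partial_l\phi(a)\qquad\text{for }|\alpha|<i.$$
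Thus $\partial_l\psi\in W_{j,i-1}$.

If $W_{j,k}$ contained all forms of degree $k$, then $W_j$ would contain all polynomials of degree at most $k$. This would give $s\ge\binom{m+k}{k}$. ∎

## 3 Lower bounds for general feasible sets

We keep the assumptions of Section 2. The following lemma shows what remains of a certificate after magnification.

**Lemma 3.1.** *Let $a$ be regular and let $F$ be a polynomial in $m$ variables. Suppose that there is a sequence of triples $(r,\tau,\eta)$, with $r\ge1$, $\tau>0$, $r\tau^2\to0$ and $\eta\to0$, such that*
$$F\big((\bar x-a)/\tau\big)+\eta\in\mathcal C_r.$$
*Then $F$ is a sum of squares of elements of $\bigcup_jW_j$.*

*Proof.* Substitute $x=\chi(a+\tau v)$ in the certificate, apply Lemma 2.1, and discard the terms that vanish identically near $a$. For the coordinates that remain, $\log\chi_i$ has bounded second derivatives near $a$. So for $|\beta|\le r$ and $v$ in a bounded set,
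$$\chi(a+\tau v)^\beta=\chi(a)^\beta\exp\big(\lambda^Tv+O(r\tau^2)\big), \tag{2}$$
where $\lambda\in\mathbb R^m$ depends on $\beta$ and $\tau$, and the error term is uniform in $\beta$.

Let $\Theta$ be the compact set of elements of $\bigcup_jW_j$ whose coefficient vector has norm one. By (1), each nonzero function $g(a+\tau v)$ with $g\in V_j$ is a positive multiple of $q(v)+o(1)$ for some $q\in\Theta$. Here $o(1)$ is uniform in $g$ and locally uniform in $v$.

All terms of the certificate are nonnegative, so we may drop the error factors in (2). For each member of the sequence we get finitely many $\mu_i>0$, $\lambda_i\in\mathbb R^m$ and $q_i\in\Theta$ such that
$$\sum_i\mu_i\exp(\lambda_i^Tv)\,\big(q_i(v)+o(1)\big)^2\to F(v)\quad\text{locally uniformly.} \tag{3}$$

For $R>0$, consider the $2m$ unit balls $B$ centred at the points $\pm Re_l$. They have two properties.

- For every $\lambda$, one of them satisfies $\lambda^Tv\ge(R/\sqrt m-1)\|\lambda\|_2$ for all $v\in B$.
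- Each satisfies $\int_Bq^2\ge c(1+R)^{-2D}$ for all $q\in\Theta$, where $D$ bounds the degrees in $\Theta$ and $c>0$. This holds because translating by a vector of length $R$ changes coefficient norms by a factor $O((1+R)^D)$.

Integrating (3) over these balls shows that $\limsup\sum_i\mu_i\exp(R'\|\lambda_i\|_2)<\infty$ for every $R'>0$. The measures $\sum_i\mu_i\delta_{(\lambda_i,q_i)}$ on $\mathbb R^m\times\Theta$ are therefore bounded and tight, and a subsequence converges weakly to a finite measure $\mu$. The exponential bounds allow us to pass to the limit in (3), which gives
$$F(v)=\int\exp(\lambda^Tv)\,q(v)^2\,d\mu(\lambda,q).$$

Integrating this identity over the same balls gives
$$\int\exp\big((R/\sqrt m-1)\|\lambda\|_2\big)\,d\mu\le C(1+R)^{2D+\deg F}\qquad\text{for all }R>0.$$
The right-hand side grows only polynomially, so $\lambda=0$ almost everywhere. Thus $F=\int q^2\,d\mu$. The convex hull of $\{q^2\mid q\in\Theta\}$ is compact, so $F$ is a finite nonnegative combination of such squares. ∎

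**Theorem 3.2.** *Let $K$ be a description of block order at most $s$ whose feasible set has dimension $m\ge1$, and let $k\ge1$. Each of the following bounds holds for some $c>0$ and all $r\ge1$.*

*i. If $s<\binom{m+k}{k}$, then $\varepsilon_r(\ell^{2k})\ge c/r^k$ for some affine function $\ell$ with a zero in $S$.*

*ii. If $F$ is a nonnegative form of degree $2k$ in $m$ variables that is not a sum of squares, and $a$ is regular, then $\varepsilon_r(F(\bar x-a))\ge c/r^k$.*

*iii. If some nonnegative polynomial of degree $2k$ in $m$ variables is not a sum of squares, then $E_{r,2k}\ge c/r^k$.*

*Proof.* Let $a$ be regular and let $F$ be a nonnegative polynomial of degree $2k$. For $0<\tau\le1$ put
$$f_\tau(x)=\tau^{2k}F\big((\bar x-a)/\tau\big).$$
The norms $\|f_\tau\|_\Delta$ are bounded. If $F$ is a form, then $f_\tau$ does not depend on $\tau$.

Suppose that $\inf_{r\ge1}r^k\sup_\tau\varepsilon_r(f_\tau)=0$. Then there is a sequence of pairs $(r,\delta)$ with $0<\delta\le1$ and $\delta\to0$ such that $\sup_\tau\varepsilon_r(f_\tau)<\delta^{4k}r^{-k}$. Taking $\tau=\delta r^{-1/2}$ gives
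$$F\big((\bar x-a)/\tau\big)+\delta^{2k}\in\mathcal C_r,\qquad r\tau^2=\delta^2\to0.$$
By Lemma 3.1, $F$ is a sum of squares of elements of $\bigcup_jW_j$. This proves ii and iii.

For i, take $a$ from Lemma 2.2. The powers $(z^Tv)^k$ span the forms of degree $k$. Hence, for each $j$, the vectors $z$ with $(z^Tv)^k\in W_{j,k}$ form a proper algebraic subset of $\mathbb R^m$. Choose $z$ outside all these sets, and let $F(v)=(z^Tv)^{2k}$.

In any representation $F=\sum q_i^2$, each $q_i$ is a form of degree $k$ with $|q_i(v)|\le|z^Tv|^k$. It is therefore a scalar multiple of $(z^Tv)^k$. So $F$ is not a sum of squares of elements of $\bigcup_jW_j$, and $\ell(x)=z^T(\bar x-a)$ has the required property. ∎

The Choi–Lam form
$$F_{\rm CL}(v)=v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2+v_4^4-4v_1v_2v_3v_4$$
is nonnegative and is not a sum of squares [7]. The same holds for Motzkin's ternary sextic and for the dehomogenisations of both. This gives the following.

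**Corollary 3.3.** *For every description of finite block order we have:*

*i. If $m\ge4$, then some quartic $f$ with $\min_Sf=0$ has $\varepsilon_r(f)=\Omega(r^{-2})$.*

*ii. If $m\ge3$, then $E_{r,4}=\Omega(r^{-2})$.*

*iii. If $m\ge2$, then $E_{r,6}=\Omega(r^{-3})$.*

## 4 A lower bound for the copositive cone

Globally nonnegative quadratics are sums of squares, so Section 3 gives no bound for quadratic objectives when the blocks are large. We instead magnify at a vertex of $\Delta$, at a scale just below $1/r$. We use the theorem of Bodirsky, Kummer and Thom [4] that the cone of copositive matrices of order $n\ge5$ is not the projection of a spectrahedron.

**Theorem 4.1.** *Let $n\ge5$ and let $K$ be a description of $S=\Delta$ of finite block order. Then there is $c>0$ with $E_{r,2}\ge c/r^2$ for all $r\ge1$.*

*Proof.* We use the coordinates $u=(x_1,\dots,x_{n-1})$. Let $D$ bound the degrees in $K$. Let $\mathcal P$ be the cone of polynomials of degree at most two that are nonnegative on $\mathbb R^{n-1}_+$. It is linearly isomorphic to the copositive cone of order $n$.

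Suppose that the claim fails. Then $E_{r,2}<\delta^4r^{-2}$ along a sequence of pairs $(r,\delta)$ with $0<\delta\le1$ and $\delta\to0$. Put $\tau=\delta/r$. For each $F\in\mathcal P$, the polynomials $\tau^2F(u/\tau)$ have bounded norm, so
$$F(u/\tau)+C_F\delta^2\in\mathcal C_r$$
for some constant $C_F$.

*Reduction to level two.* Substitute $u=\tau v$. The factors $x_n^j=(1-\tau e^Tv)^j$ tend to one, uniformly for $j\le r$ and locally uniformly in $v$. All terms are nonnegative, so there are $p_\beta\in K$, depending on the member of the sequence, with
$$\sum_{\beta\in\mathbb N^{n-1}}v^\beta p_\beta(\tau v)\to F(v)\quad\text{locally uniformly on }\mathbb R_+^{n-1}.$$

Let $R\ge2$. By equivalence of norms, a univariate polynomial $q$ of degree at most $D$ that is nonnegative on $[0,R]$ satisfies $q(1)\le C\int_{1/2}^1q(Rt)\,dt$, with $C$ depending only on $D$. Applying this to each $p_\beta$ along the ray through $v\ge0$ gives
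$$\limsup\sum_{|\beta|\ge3}v^\beta p_\beta(\tau v)\le C(2/R)^3\int_{1/2}^1F(Rtv)\,dt.$$
The right-hand side tends to zero as $R\to\infty$.

The terms with $|\beta|\le2$ therefore give polynomials $p^F\in\mathcal C_2$ with $p^F(\tau v)\to F(v)$ for all $v\ge0$. Their degrees are at most $D+2$, so the coefficients converge too. With $w(v)=(1+\|v\|_2)^{D+2}$, it follows that $p^F(\tau v)/w(v)$ is bounded by a constant depending only on $F$.

*Passing to the limit.* By Lemma 2.1, the space
$$V=\sum_{|\beta|\le2}\sum_j\sqrt{x^\beta}\,V_j$$
has finite dimension $N$, and on $\Delta$ every element of $\mathcal C_2$ is a sum of at most $N$ squares from $V$.

For each $\tau$, consider the bounded functions of the form $g(\tau v)/\sqrt{w(v)}$ with $g\in V$, on the set $\{v\ge0\mid e^Tv\le1/\tau\}$. Give this space the supremum norm. By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals have norm one. List this basis, padded with zeros, as $z_\tau(v)\in[-1,1]^N$.

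Every square in the representation of $p^F$ is at most $p^F$. Hence
$$p^F(\tau v)=w(v)\,z_\tau(v)^TX^F_\tau z_\tau(v),$$
where the matrices $X_\tau^F\in\mathcal S^N_+$ stay bounded for each fixed $F$. Take limits along one nonprincipal ultrafilter on the sequence. We obtain a map $z$, independent of $F$, and matrices $X^F\in\mathcal S_+^N$ with $F(v)=w(v)z(v)^TX^Fz(v)$ for all $v\ge0$. Consequently
$$\mathcal P=\{F\mid\deg F\le2,\ \exists X\in\mathcal S_+^N:\ F(v)=w(v)\,z(v)^TXz(v)\text{ for all }v\ge0\}.$$
The equations are linear in $(F,X)$. So $\mathcal P$ is the projection of a spectrahedron, which contradicts [4]. ∎

## 5 Sharpness on the simplex

In this section $S=\Delta$. We give upper bounds that match the lower bounds above.

### 5.1 Localising a certificate

For $\gamma\in\mathbb N^n$ let $B_\gamma(x)=\frac{|\gamma|!}{\gamma_1!\cdots\gamma_n!}x^\gamma$. Every polynomial $p$ of degree at most $N$ has a unique expansion $p=\sum_{\gamma\in\mathbb N^n_N}p[\gamma]B_\gamma$, and $\sum_{\gamma\in\mathbb N_N^n}B_\gamma=1$. For $\beta,\gamma\in\mathbb N^n_N$ put
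$$\xi_i(x)=\frac{Nx_i-\beta_i}{\sqrt{1+\beta_i}},\qquad \Gamma_{\beta\gamma}=1+\max_i\frac{|\gamma_i-\beta_i|}{\sqrt{1+\beta_i}}.$$

**Lemma 5.1.** *Let $N\ge D\ge1$. There is a constant $C$, depending only on $n$ and $D$, such that:*

*i. $|\xi^\alpha[\gamma]|\le C\,\Gamma_{\beta\gamma}^{|\alpha|}$ whenever $|\alpha|\le D$.*

*ii. If $\eta\ge0$ and $f+\eta\sum_\gamma\Gamma_{\beta\gamma}^DB_\gamma\in\mathcal C_N$ for every $\beta\in\mathbb N^n_N$, then $\varepsilon_{2N}(f)\le C\eta$.*

*Proof.* i. Let $z_1,\dots,z_N$ list each $e_i$ exactly $\gamma_i$ times. For affine functions $\ell_1,\dots,\ell_j$, the coefficient $(\ell_1\cdots\ell_j)[\gamma]$ is the average of $\ell_1(z_{\nu_1})\cdots\ell_j(z_{\nu_j})$ over distinct indices. Indeed, when the $z_\nu$ are drawn independently with distribution $x$, this average has expectation $\ell_1(x)\cdots\ell_j(x)$.

By inclusion–exclusion, the sum over distinct indices is a fixed linear combination, over the partitions of $\{1,\dots,j\}$, of the products $\prod_I\sum_\nu\prod_{l\in I}\ell_l(z_\nu)$. Here $I$ runs over the parts. We have
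$$\Big|\sum_\nu\xi_i(z_\nu)\Big|\le N\Gamma_{\beta\gamma},\qquad\sum_\nu\xi_i(z_\nu)^2\le N^2\,\frac{\gamma_i+\beta_i}{1+\beta_i}\le2N^2\Gamma_{\beta\gamma}.$$
When the $\ell_l$ are among the $\xi_i$, a part $I$ thus contributes at most $(2N\Gamma_{\beta\gamma})^{|I|}$ in absolute value. Dividing by $N(N-1)\cdots(N-j+1)$ proves i.

ii. Multiplying by $B_\beta$ and summing gives
$$f+\eta\sum_{\beta,\gamma}\Gamma_{\beta\gamma}^DB_\beta B_\gamma\in\mathcal C_{2N}.$$
For $\alpha\in\mathbb N^n_{2N}$, the coefficient of $B_\alpha$ in the double sum is the expectation of $\Gamma_{\beta,\alpha-\beta}^D$ under the hypergeometric distribution $\prod_i\binom{\alpha_i}{\beta_i}/\binom{2N}{N}$. It suffices to bound this expectation.

Indices with $\alpha_i=0$ contribute nothing. For the others let $Z_i=|\alpha_i-2\beta_i|/\sqrt{\alpha_i}$. Hoeffding's inequality for sampling without replacement [16] gives $\Pr(Z_i\ge z)\le2\exp(-z^2/2)$. Considering the cases $\beta_i\ge\alpha_i/4$ and $\beta_i<\alpha_i/4$, we find
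$$\frac{|\alpha_i-2\beta_i|}{\sqrt{1+\beta_i}}\le2Z_i+4Z_i^2.$$
This gives the required bound. ∎

We shall combine the lemma with the following identity, valid when $2\deg q\le N$:
$$(p+q)^2=\sum_\gamma B_\gamma\,(p+q[\gamma])^2+\sum_\gamma\big((q^2)[\gamma]-q[\gamma]^2\big)B_\gamma. \tag{4}$$

**Theorem 5.2.** *Let $K=\Sigma_k$ with $k\ge0$, and let $f$ be a fixed finite sum of terms $x^\alpha g^2$, where the polynomials $g$ have any degree. Then $\varepsilon_r(f)=O(r^{-k-1})$.*

*Proof.* Since $1-x^\alpha\in\mathcal C_{|\alpha|}$, it suffices to treat $f=g^2$. Given $\beta\in\mathbb N^n_N$, write $g=p+q$, where $p$ is the Taylor polynomial of degree $k$ at $\beta/N$. As a polynomial in $\xi$, the remainder $q$ has coefficients $O(N^{-(k+1)/2})$.

The first sum in (4) lies in $\mathcal C_N$. By Lemma 5.1.i, the coefficients in the second are $O(N^{-k-1}\Gamma_{\beta\gamma}^{2\deg g})$. Lemma 5.1.ii completes the proof. ∎

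### 5.2 One block of order $n$

The next theorem covers all nonnegative objectives. Its proof is inspired by the Fefferman–Phong inequality [13], where a local decomposition into squares also doubles the order of an error term.

**Theorem 5.3.** *For $K=\Sigma_1$ and fixed $n\ge2$ and $d$, we have $E_{r,d}=O(r^{-2})$.*

*Proof.* Throughout, $C$ denotes constants depending only on $n$ and $d$. Let $A\ge1$ be a constant to be chosen at the end; the constants $C$ do not depend on it. Let $D=\max\{d,4\}$, $N\ge\max\{A,D\}$ and $h=N^{-1/2}$. After scaling, we consider $f\ge0$ on $\Delta$ with $\deg f\le d$ and $\|f\|_\Delta\le1/A$.

Fix $\beta\in\mathbb N^n_N$ and put $a=\beta/N$. We may assume that $a_n\ge1/n$, and we use $x_1,\dots,x_{n-1}$ as coordinates. Let $P$ be the cubic Taylor polynomial of $f$ at $a$ plus $C\|x-a\|_2^4$. For large enough $C$ we have $P\ge0$ on $\mathbb R^{n-1}_+$. Inside the simplex this follows from Taylor's theorem, and outside it from $\|x-a\|_2\ge n^{-3/2}$.

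*Step 1: choosing a scale.* For $h\le\rho\le A^{-1/2}$ put
$$\kappa_i=\sqrt{1+a_i/\rho^2},\qquad t_i=\frac{x_i-a_i}{\rho^2\kappa_i},\qquad\theta=\min_{x\ge0}\big(\rho^{-4}P+A\|t\|_2^2\big).$$
We have $1\le\kappa_i\le\sqrt2/\rho$. The value $\theta\ge0$ is continuous in $\rho$, and taking $x=a$ shows that $\theta\le A$ when $\rho=A^{-1/2}$. Fix the least $\rho$ with $\theta\le A$. Then $\rho=h$ or $\theta=A$.

Let $y$ be a minimiser, so that $\|t(y)\|_2\le1$. Put $v=t-t(y)$ and $J=\{i\mid\kappa_i\ge3\}$. For $i\in J$ we have
$$y_i\ge\rho^2(\kappa_i^2-1-\kappa_i)\ge\rho^2\kappa_i^2/2.$$
Hence $x\ge0$ whenever $v_i\ge-\kappa_i/2$ for $i\in J$ and $v_i\ge0$ for $i\notin J$.

The coefficient of $v^\alpha$ in $\rho^{-4}P$ is at most $C\rho^{2|\alpha|-4}\kappa^\alpha$ in absolute value. Give the variables $w=(v_i)_{i\in J}$ weight one and the other $v_i$ weight two. Sorting the terms by weight gives
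$$\rho^{-4}P=\theta-A\|t\|_2^2+A\|v\|_2^2+Q_2(w)+Q_3(w)+\sum_{i\notin J}v_i\big(\Lambda_i+b_i(w)\big)+R(v). \tag{5}$$
Here $b_i$, $Q_2$ and $Q_3$ are forms of degrees $1$, $2$ and $3$, and $R$ collects the terms of weight at least four. The coefficient bound and the optimality conditions at $y$ give the following.

- A term of weight $j$ in $R$ has coefficient of size at most $C\rho^{j-4}$.
- The coefficient of $w_jw_l$ in $Q_2$ has size at most $C\kappa_j\kappa_l$.
- A term of $Q_3$ or $b_i$ that contains $w_j$ has coefficient of size at most $C\kappa_j$.
- We have $0\le\Lambda_i\le C\rho^{-2}$. If $\Lambda_i>0$, then $y_i=0$, so $v_i$ is a positive multiple of $x_i$.
- The form $H(w)=Q_2(w)+A\|w\|_2^2$ is PSD.

*Step 2: bounding the terms of weight three.* We claim that for $\|w\|_2\le1$,
$$|Q_3(w)|\le C\big(\sqrt{H(w)}+\sqrt A\big),\qquad|b_i(w)|\le C\big(\sqrt{H(w)}+\sqrt A+\sqrt{\Lambda_i}\big). \tag{6}$$
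Let $\sigma$ be either of the two expressions in parentheses, so that $1\le\sigma\le C/\rho$. Obtain $w'$ from $w$ by setting the coordinates with $\kappa_j<2\sigma$ to zero. This changes $Q_3$ and $b_i$ by at most $C\sigma$. Also $H(w-w')\le C\sigma^2$, and so $Q_2(w')\le H(w')\le C\sigma^2$.

For $\zeta\in\{0,1\}$, the points $v=\pm\sigma w'+\zeta\sigma^2e_i$ correspond to $x\ge0$, so (5) is nonnegative there. At these points,
$$\theta-A\|t\|_2^2+A\|v\|_2^2\le A+2A\|v\|_2\le C\sigma^4,\qquad|R(v)|\le C\sigma^4.$$
It follows that
$$|Q_3(w')+\zeta b_i(w')|\le C\sigma+\zeta\Lambda_i/\sigma.$$
The first choice of $\sigma$ with $\zeta=0$ proves the first bound in (6). The second choice, with both values of $\zeta$, proves the second.

*Step 3: completing squares.* Choose orthonormal coordinates $z$ with $H=\sum_j\ell_j^2$, where $\ell_j=\vartheta_jz_j$ and $\vartheta_1\ge\vartheta_2\ge\dots\ge0$. Restrict (6) to $z_1=\dots=z_{j-1}=0$. This shows that a monomial of $Q_3$ whose least index is $j$ has coefficient of size at most $C(\vartheta_j+\sqrt A)$. For $b_i$ the corresponding bound is $C(\vartheta_j+\sqrt A+\sqrt{\Lambda_i})$.

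Splitting the coefficients accordingly gives
$$Q_3+\sum_{i\notin J}v_ib_i=2\sum_j\ell_jq_j+2\sum_{i\notin J}\sqrt{\Lambda_i}\,v_ib_i'+R_1.$$
The $q_j$ have degree at most two and the $b_i'$ are linear, all with coefficients of size at most $C$. The coefficients of $R_1$ have size at most $C\sqrt A$. Thus
$$\rho^{-4}P=\sum_j(\ell_j+q_j)^2+\sum_{i:\Lambda_i>0}v_i\big(\sqrt{\Lambda_i}+b_i'\big)^2+A\sum_{i\notin J}v_i^2+\theta-A\|t\|_2^2+R_2,$$
where $R_2$ has degree at most four and coefficients of size at most $C\sqrt A$. As $\|t(y)\|_2\le1$, these bounds also hold in the variables $t$. The second and third sums lie in $\mathcal C_1$.

*Step 4: conclusion.* Each $t_i$ equals $\xi_i$ times a positive number that is at most $h/\rho$. With $\omega_\gamma=(h/\rho)\Gamma_{\beta\gamma}$, Lemma 5.1.i therefore gives $|t^\alpha[\gamma]|\le C\omega_\gamma^{|\alpha|}$. Applying (4) to each $(\ell_j+q_j)^2$, we get $\rho^{-4}P-\sum_\gamma c_\gamma B_\gamma\in\mathcal C_N$, where
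$$c_\gamma\ge\theta-CA\omega_\gamma^2-C\sqrt A\,(1+\omega_\gamma^4).$$

Now fix $A$ so that $C\sqrt A\le A/2$ in this inequality. If $\theta=A$, then $c_\gamma\ge-C'\omega_\gamma^4$ by the arithmetic–geometric mean inequality, with $C'$ depending only on $n$ and $d$. If $\rho=h$, the same holds because $\omega_\gamma\ge1$. In both cases,
$$P+C'h^4\sum_\gamma\Gamma_{\beta\gamma}^4B_\gamma\in\mathcal C_N.$$

Finally, $f-P$ is a combination, with bounded coefficients, of monomials $(x-a)^\alpha$ with $4\le|\alpha|\le D$. So $|(f-P)[\gamma]|\le Ch^4\Gamma_{\beta\gamma}^D$. Lemma 5.1.ii now gives $\varepsilon_{2N}(f)=O(N^{-2})$, uniformly in $f$. ∎

### 5.3 The best attainable rates

**Theorem 5.4.** *Consider all descriptions of $\Delta$ of block order at most $s$.*

*i. Suppose that $n\ge5$ and $d\ge2$, or that $n=4$ and $d\ge4$. If $s<n$, then every description has $E_{r,d}=\Omega(1/r)$, and $K=\mathbb R_+$ attains $O(1/r)$. If $s\ge n$, then every description has $E_{r,d}=\Omega(1/r^2)$, and $K=\Sigma_1$ attains $O(1/r^2)$.*

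*ii. Suppose that $n\in\{2,3\}$, and let $k$ be least with $s<\binom{n-1+k}{k}$. Then every description has a fixed objective $f\ge0$ with $\varepsilon_r(f)=\Omega(r^{-k})$. The description $K=\Sigma_{k-1}$ attains $\varepsilon_r(f)=O(r^{-k})$ for every fixed polynomial $f$ that is nonnegative on $\Delta$.*

*Proof.* i. The lower bounds are Theorem 3.2.i with $k=1$, Corollary 3.3.ii and Theorem 4.1. For $K=\mathbb R_+$ we have Pólya's hierarchy, for which $E_{r,d}=O(1/r)$ by [18]. The remaining bound is Theorem 5.3.

ii. The lower bound is Theorem 3.2.i. For $n\le3$, every polynomial that is nonnegative on $\Delta$ is a finite sum of terms $x^\alpha g^2$. This is classical for an interval, and is due to Scheiderer [22] for a triangle. Theorem 5.2 then gives the upper bound. ∎

## 6 Examples

**Example 6.1 (Bounded factor width).** Let $K$ be generated by the squares of polynomials that have degree at most $D$ and at most $n-1$ monomials. Put
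$$\ell(x)=\sum_{i=1}^{n-1}\sqrt{p_i}\,(x_i-1/n),$$
where $p_i$ is the $i$-th prime.

We can take each $V_j$ to be spanned by at most $n-1$ monomials, and then the centre of $\Delta$ is regular. There, each $W_{j,1}$ is a rational subspace of dimension at most $n-2$. The numbers $\sqrt{p_i}$ are linearly independent over $\mathbb Q$, so no $W_{j,1}$ contains the linear part of $\ell$. The proof of Theorem 3.2.i gives $\varepsilon_r(\ell^2)=\Omega(1/r)$ for every $D$. With one block of order $n$, this objective is solved exactly at level zero.

**Example 6.2 (A family of quartics that defeats every description).** Let $n=5$, and let $K$ be any description of finite block order whose feasible set has dimension four. Consider
$$f_a(x)=F_{\rm CL}(x_1-a_1,\dots,x_4-a_4).$$
By Theorem 3.2.ii, $\varepsilon_r(f_a)=\Omega(1/r^2)$ for all $a\in\operatorname{int}\bar S$ outside a semialgebraic set of dimension at most three. Some exceptions are unavoidable, since any one $f_a$ can be added to $K$.

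**Example 6.3 (The assumptions are needed).** If $K$ consists of all polynomials of degree at most $d$ that are nonnegative on $S$, then $E_{0,d}=0$. So finite block order cannot be dropped.

Bounded degree cannot be dropped either. In the setting of [9], let $\mathcal Y_j^*$ for each $j\ge d$ be generated by the forms $(e^Tx)^{j-d}f$, where $f$ runs over a finite $\delta_j$-net of the forms of degree $d$ that are nonnegative on $\Delta$ and have $\|f\|_\Delta\le1$. Every level is then a linear problem, and its error is $O(\delta_{r+d})$. This can tend to zero as fast as we like.

## 7 Relation to previous work

### 7.1 Copositivity

For $d=2$, the description $\Sigma_1$ gives the hierarchy of Peña, Vera and Zuluaga [21], up to a shift in level. Dickinson, Dür, Gijben and Hildebrand [8] used diagonal scalings to show that none of its levels is exact for $n\ge5$. Theorem 4.1 also uses scalings, but it gives a rate and survives every fixed semidefinite strengthening of bounded degree. The normalisation in its proof plays the role of the rescaling of PSD factorisations in [6].

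### 7.2 Semidefinite representations

Scheiderer [23] showed that cones of nonnegative forms have no semidefinite representation outside Hilbert's cases. The idea of examining lowest Taylor terms at a generic point is taken from that work. Averkov [1], extending Fawzi [12], showed that an exact representation of sums of squares of degree $2k$ in $m$ variables needs blocks of order $\binom{m+k}{k}$.

These results, like [4], imply that certain hierarchies are exact at no fixed level. They do not by themselves give a rate, because the number of blocks grows with the level. Lemma 3.1 and the reduction in Theorem 4.1 remove this growth.

### 7.3 Rates for other hierarchies

Mai, Magron, Lasserre and Toh [20] proved a polynomial upper bound for the Dickinson–Povh hierarchy on sets with nonempty interior, and studied variants with small blocks. For blocks that grow with the level, Fang and Fawzi [11] proved the rate $O(1/r^2)$ on the sphere. Recent degree bounds for Positivstellensätze are given in [15, 25, 26].

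The lower bounds on rates that we know of, such as those in [2, 24, 26], are proved for specified generators. In Stengle's example [24], the slow convergence disappears when one redundant constraint is added. Our bounds hold for every fixed description of finite block order.

The proof of Theorem 3.2 uses the monomials $x^\beta$ only through their nonnegativity and (2). Both remain true, at a generic point, for products of at most $r$ polynomials from any fixed finite list of polynomials that are nonnegative on $S$. The theorem therefore also applies to Krivine–Stengle-type products with coefficients in $K$. This includes the bounded degree hierarchy of Lasserre, Toh and Yang [19]. It also includes the extension by circuit polynomials in [10], since these have block order two [1].

## 8 Conclusions

We have shown that the order of the PSD blocks limits the rate of the Dickinson–Povh hierarchy, for every fixed semidefinite description of bounded degree. On the simplex with $n\ge5$ and objectives of degree at least two, blocks of order less than $n$ give the same worst-case exponent as linear optimisation. One block of order $n$ doubles this exponent, and no fixed semidefinite description increases it further.

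Several questions are not settled here. Our lower bounds use compactness and give no explicit constants. Our matching upper bounds are proved only for the simplex. For $n=3$, $s\ge6$ and $d\ge6$, our results place the best worst-case exponent between $2$ and $3$ without determining it.
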